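# STABLE DATA GENERATING PROCESSES FOR DISCRETE CHAIN GRAPH MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Richardson showed that some chain graphs are not Markov equivalent to any directed graph with latent variables, selection and feedback, and asked which data generating processes chain graphs do describe. We study this question for strictly positive distributions on finite state spaces, under the Lauritzen–Wermuth–Frydenberg Markov property. A *mechanism* is any measurable function of countably many independent noises, observed on any selection event of positive probability. It is *stable* if the Markov property survives small changes in the laws of finitely many noises.

If the graph contains a complex with at least two inner vertices, a non-empty open subset of its model has no stable mechanism. If the ends of that complex have no common child, almost every distribution in the model has none. Two classifications are also proved. Stable mechanisms without selection generate the whole model, for all finite state spaces, exactly when the graph is Markov equivalent to an acyclic directed graph. Stable block-recursive mechanisms, in which selection acts on the noises of each block, do so exactly when some undirected edges can be oriented to give an equivalent chain graph without flags.

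## 1. Introduction

An acyclic directed graph (DAG) both lists conditional independences and explains them. If each variable is computed from its parents and an independent noise, the independences hold whatever the laws of the noises may be. The chain graphs of Lauritzen, Wermuth and Frydenberg (LWF) [12, 7] were introduced without such an explanation, and Cox [4] objected that they do not specify a direct way of generating data.

Richardson [19] examined three readings of an undirected edge: confounding, selection and feedback. He proved that no directed graph combining them has, under d-separation, the LWF independences of

$$CG_1:\qquad a\to c - d\leftarrow b .$$

He left open which processes chain graphs do correspond to. Lauritzen and Richardson [11] later obtained LWF distributions as equilibria of Gibbs samplers, and this reading underlies more recent causal work (Ogburn, Shpitser and Lee [14]; Teh, Sadeghi and Soo [22]).

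Neither result decides whether LWF independences can be explained as those of a DAG are. A Gibbs sampler needs update probabilities that are compatible with one another. On the other side, d-separation misses independences that arise from deterministic or context-specific relations. The omission matters: with deterministic nodes, Peña [16] obtained every chain graph under the alternative (AMP) Markov property [2] from a DAG with selection.

We therefore put no graphical restriction on the process, and require only that its independences survive small changes in its noises. The main result is that, for $CG_1$ and a large class of other graphs, almost no strictly positive distribution of the model on a finite state space has such a process. The proof factorizes the probabilities of events into irreducible polynomials. Each factor defines a zero–one valued function in the log-linear space of the model, and such functions are very restricted.

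Section 2 gives definitions and Section 3 three examples. Section 4 states the theorems. Section 5 discusses their interpretation and earlier work, and Section 6 concludes. The longer proofs are in Section 7.

## 2. Graphs, Distributions and Mechanisms

### 2.1. CHAIN GRAPHS

A *chain graph* $G$ has directed and undirected edges and no partially directed cycle. Its *components* $\tau$ are the connected components of its undirected part. We order them so that arrows point forwards.

A *complex* is an induced subgraph $a\to c_1-\cdots-c_m\leftarrow b$. Its *ends* are $a$ and $b$, and it is *long* if $m\ge2$. A *flag* is an induced subgraph $a\to c-d$. Thus $G$ has no flags exactly when every parent of a component is a parent of all its vertices.

Let $\hat G_\tau$ be the undirected graph on $\tau\cup\mathrm{pa}(\tau)$ obtained by ignoring directions and joining all pairs of parents. A *clique* is any complete set of vertices.

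### 2.2. THE LWF MODEL

Each variable $X_v$ has finitely many levels $0,1,\dots$, at least two. For an undirected graph $H$, let $L(H)$ be the space of sums $\sum_K\phi_K(x_K)$ over cliques $K$. By the Hammersley–Clifford theorem, $L(H)$ consists of the functions whose mixed differences vanish for every non-adjacent pair of vertices.

Let $\mathcal P(G)$ be the set of strictly positive distributions obeying the LWF global Markov property. By [7, 10], these are the distributions

$$p(x)=\prod_\tau p(x_\tau\mid x_{\mathrm{pa}(\tau)}),\qquad \log p(x_\tau\mid x_{\mathrm{pa}(\tau)})\in L(\hat G_\tau). \tag{1}$$

Each factor is a normalized product of positive clique potentials. "Almost every" refers to Lebesgue measure on the potentials, and "open" means relatively open in $\mathcal P(G)$.

Two consequences of (1) will be used.

**(M)** Let $T$ be the union of the components up to and including $\tau$. Then $\log p(x_T)\in L(H)$, where $H$ is the moral graph of the subgraph induced by $T$. The graph $H$ induces $\hat G_\tau$ on $\tau\cup\mathrm{pa}(\tau)$, and moralization adds no edge with an endpoint in $\tau$.

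**(E)** Let $G'$ be an induced subgraph of $G$, and let $q\in\mathcal P(G')$, possibly on fewer levels. Extend $q$ by setting all other variables to $0$. Then $q$ lies in the closure of $\mathcal P(G)$. To see this, keep the potentials of $q$, give each unwanted level weight $\varepsilon$, and let $\varepsilon\to0$.

### 2.3. MECHANISMS

A *mechanism* consists of:

- countably many independent *noises* $U=(U_i)$, with values in standard Borel spaces;
- a measurable function $X=f(U)$;
- a *selection event* $S\in\sigma(U)$ of positive probability.

Its *output* is the law of $X$ given $S$. It is *without selection* if $S$ is the sure event.

Latent variables, deterministic relations and measurable solutions of feedback equations are all covered. So are procedures of unbounded duration, such as rejection sampling and coupling from the past [18].

A mechanism is *recursive for* $G$ if its noises are partitioned into families $U^\tau$ such that

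$$X_\tau=f_\tau(X_{\mathrm{pa}(\tau)},U^\tau),\qquad S=\bigcap_\tau S_\tau,\qquad S_\tau\in\sigma(U^\tau).$$

Here selection may shape the errors of a block, but these remain independent of the earlier blocks. The Gaussian AMP equations described in [19, Section 5.1] likewise have dependent errors within blocks and independent errors across blocks.

A mechanism is *finite* if it has finitely many noises with finite ranges. A finite mechanism *parametrizes* the set of outputs obtained as the noises range over all strictly positive laws.

### 2.4. STABILITY

**Stable Mechanisms.** A mechanism with output in $\mathcal P(G)$ is *stable for* $G$ if, for each finite set $F$ of noises, there is an $\varepsilon>0$ with the following property. The output stays in $\mathcal P(G)$ whenever the law of each $U_i$, $i\in F$, is multiplied by a density $g_i$ with $\sup|g_i-1|<\varepsilon$.

This is a weak form of Pearl's stability [15]. Both $f$ and $S$ stay fixed, the perturbations may be arbitrarily small, and only the independences of $G$ have to persist. A different mechanism may be chosen for each distribution.

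## 3. Three Examples

**Directed graphs.** For a DAG, take one noise $U_{v,z}$ for each vertex $v$ and each configuration $z$ of its parents, and set $X_v=U_{v,X_{\mathrm{pa}(v)}}$. This parametrizes $\mathcal P(G)$ without selection.

**Undirected graphs.** For each maximal clique $K$, let a noise $U_K$ propose a configuration of $K$. Select on the event that all proposals agree on their overlaps, and report the resulting configuration. The output is proportional to $\prod_K P(U_K=x_K)$, so this mechanism parametrizes $\mathcal P(G)$.

**The graph $CG_1$.** Generate $X_c$ from $X_a$ with kernel $f$, and $X_d$ from $X_b$ with kernel $h$. Select on agreement with an independent proposal for $(X_c,X_d)$ having law $g$. The conditional law of $(X_c,X_d)$ now has the form required by (1). However, the law of $(X_a,X_b)$ has been multiplied by

$$Z(x_a,x_b)=\sum_{x_c,x_d} f(x_c\mid x_a)\,g(x_c,x_d)\,h(x_d\mid x_b),$$

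which in general destroys their independence.

One can instead keep $X_a$ and $X_b$, and repeat the other draws until they agree. The output then lies in $\mathcal P(CG_1)$, provided that all rounds use the same laws. Theorem 1 shows that, for almost every distribution, no construction avoids some such proviso on the noises.

## 4. The Existence of Stable Mechanisms

### 4.1. ARBITRARY MECHANISMS

**Theorem 1.** *Let $G$ contain a long complex with ends $a,b$, and let the state spaces be finite.*

**(i)** *There is a non-empty open subset of $\mathcal P(G)$ no member of which is the output of a stable mechanism.*

**(ii)** *If $a$ and $b$ have no common child, then almost every $p\in\mathcal P(G)$ is the output of no stable mechanism.*

**(iii)** *Suppose that $G$ is the complex itself and that all variables are binary. Then $p\in\mathcal P(G)$ is the output of a stable mechanism if and only if $p\in\mathcal P(G')$ for some $G'$ obtained by deleting an edge of $G$.*

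The distributions in (i) cannot even be approximated by outputs of stable mechanisms. By (iii), no strictly positive binary distribution faithful to $CG_1$ has a stable mechanism.

### 4.2. MECHANISMS WITHOUT SELECTION

**Theorem 2.** **(i)** *If $G$ is Markov equivalent to a DAG, then a finite mechanism without selection parametrizes $\mathcal P(G)$.*

**(ii)** *Otherwise, if every variable has at least three levels, a non-empty open subset of $\mathcal P(G)$ contains no output of a stable mechanism without selection.*

Part (i) is the first example of Section 3. Part (ii) applies in particular to every non-chordal undirected graph. For these graphs, with three or more levels, the selection in the second example cannot be dispensed with.

### 4.3. RECURSIVE MECHANISMS

Call $G$ *resolvable* if orienting some of its undirected edges, possibly none, gives a Markov equivalent chain graph without flags.

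**Theorem 3.** **(i)** *If $G$ is resolvable, then a finite recursive mechanism parametrizes $\mathcal P(G)$.*

**(ii)** *Otherwise, if every variable has at least fourteen levels, a non-empty open subset of $\mathcal P(G)$ contains no output of a stable recursive mechanism.*

**Proof of (i):** Let $G'$ be the equivalent graph without flags, and let $B$ be one of its components. Every parent of $B$ is adjacent to all of $B$. So (1) says only that, for each parent configuration separately, $X_B$ follows an arbitrary distribution in the undirected model on $B$.

For each such configuration take an independent copy of the second mechanism of Section 3. Select on agreement within every copy, and let the parents determine which copy is reported. The copies remain independent after selection, so this parametrizes $\mathcal P(G')=\mathcal P(G)$. Grouping the noises by the components of $G$ shows that it is recursive for $G$. □

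## 5. Discussion

### 5.1. WHAT THE UNDIRECTED EDGES REQUIRE

Consider explaining a whole LWF model for all finite state spaces. By Theorem 2, latent variables, determinism and feedback give stable explanations only of those LWF models that are already DAG models. Selection on the errors of each block gives the resolvable graphs. On graphs without flags the LWF and AMP properties coincide [2], so every model obtained in this way is also an AMP model. By Theorem 1, even unrestricted selection does not reach a graph with a long complex.

The restart construction of Section 3 shows what does suffice. For any $G$, let each clique of $\hat G_\tau$ propose values for its vertices in $\tau$, given the values of its parent vertices, and repeat until the proposals agree. This generates all of $\mathcal P(G)$. The Markov property survives any change to the strictly positive proposal laws that is made identically in every round.

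Independence of the noises is therefore not enough to explain a general LWF model, whereas independence together with exact replication is. Theorem 1 is consistent with the equilibrium interpretation of [11]. It shows that constraints on the noise laws, such as that interpretation imposes, cannot be removed by a different choice of process.

### 5.2. RELATION TO EARLIER WORK

Independence that holds under all laws of the noises is called *structural* by Garrabrant *et al.* [9] and Mayer [13], following Garrabrant [8]. They characterize it by disjointness of sets of noises. The rectangle step in Lemma 1 is a special case of Mayer's theorem, reproved here, and the factorization of event polynomials comes from [8]. Our question is the inverse one: which distributions admit a representation that makes their independences structural?

Wood and Spekkens [23] proved that DAG explanations of correlations violating a Bell inequality need fine-tuning. Fox, Käufl and Drton [6] and Evans [5] compare graphical models with hidden-variable DAG models as sets of distributions. Peña [17] shows that each chain graph is inclusion optimal for a set of DAGs under selection. These results concern directed graphs, whereas Theorem 1 ranges over all functions of independent noises.

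The use of Carathéodory's theorem in Lemma 1 follows Rosset, Gisin and Wolfe [20]. The configurations in Lemma 4 come from the Bell inequality of Collins *et al.* [3], and the inequality deduced from them is a different one.

## 6. Conclusion

For finite state spaces, and with stability as the criterion, Cox's objection holds for every LWF graph with a long complex. Mechanisms without selection, and recursive mechanisms, generate whole models for all finite state spaces only in the cases listed in Theorems 2 and 3.

Some cases remain open. We have not classified the non-resolvable graphs without long complexes under unrestricted selection. The bounds of three and fourteen levels are not claimed to be sharp. No claim is made about continuous variables.

## 7. Proofs

### 7.1. REDUCTION TO FINITE MECHANISMS

A finite mechanism is a family of disjoint *cells* $E_x\subseteq\Omega=\prod_i\Omega_i$ with non-empty union $S$. For $E\subseteq\Omega$ put

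$$W(E)=\sum_{\omega\in E}\prod_i\theta_{i,\omega_i}.$$

The output under positive weights $\theta$ is $W(E_x)/W(S)$.

Let $\mathcal E$ be a finite list of equations

$$p(B_{00})\,p(B_{11})=p(B_{01})\,p(B_{10}), \tag{2}$$

where the $B_{\alpha\beta}$ are subsets of a finite sample space $\mathcal X$. The global Markov property of $G$ is such a list, denoted $\mathcal E_G$. Let $\mathcal F(\mathcal E)$ be the set of outputs of those finite mechanisms that have at most $N=2^{|\mathcal E|}$ noises and satisfy $\mathcal E$ identically in $\theta$.

**Lemma 1.** **(i)** *$\mathcal F(\mathcal E)$ is closed.*

**(ii)** *Suppose that a mechanism satisfies $\mathcal E$ under all sufficiently small perturbations of each finite set of noises, and that its output $p$ gives positive probability to all the sets in (2). Then $p\in\mathcal F(\mathcal E)$.*

*Both statements remain true if all mechanisms are required to be without selection.*

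**Proof:** (i) With the other weights fixed, the vector $(W(E_x))_x$ is a combination of vectors in $\mathbb R^{\mathcal X}$ with coefficients $\theta_{i,u}$. By Carathéodory's theorem at most $|\mathcal X|$ positive coefficients are needed. Deleting the other values of $U_i$ preserves polynomial identities. Doing this for each noise shows that finitely many mechanisms account for all of $\mathcal F(\mathcal E)$.

It therefore suffices to consider a convergent sequence of outputs of one mechanism, under weights $\theta^n$. Pass to a subsequence on which the law of $U$ given $S$ converges, to $q$ say, with support $S'$. On $S'$ the function $\log q$ is a limit of functions $\sum_i\phi_i(\omega_i)$, and so has that form itself. Hence the limiting output is an output of the mechanism with cells $E_x\cap S'$, under some weights $\theta$.

For any positive weights $\eta$, the output of this new mechanism under the product $\eta\theta$ is the limit of the original outputs under $\eta\theta^n$. So it satisfies $\mathcal E$ identically. Without selection $q$ is a product measure, and $S'$ is a product set that serves as the new $\Omega$.

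(ii) Fix one equation, and let $E_{\alpha\beta}=S\cap\{X\in B_{\alpha\beta}\}$. At stage $n$, discretize each of the first $n$ noises into finitely many atoms of positive probability. Choose these partitions to be increasing and to generate $\sigma(U)$ up to null sets.

Reweighting the atoms turns $P(E_{\alpha\beta})$ into a non-zero polynomial $W_{\alpha\beta}$, homogeneous of degree one in the weights of each noise. The identity $W_{00}W_{11}=W_{01}W_{10}$ holds on an open set, hence everywhere. By unique factorization, $W_{\alpha\beta}=\varphi_\alpha\chi_\beta$ for some polynomials $\varphi_\alpha,\chi_\beta$. Comparing degrees, $\varphi_0$ and $\varphi_1$ involve one set $J_n$ of noises, and $\chi_0$ and $\chi_1$ involve the others. Comparing coefficients gives

$$P(E_{\alpha\beta}\cap A\cap B)\,P(E_{00})=P(E_{\alpha0}\cap A)\,P(E_{0\beta}\cap B) \tag{3}$$

for stage-$n$ events $A$ depending on $J_n$ and $B$ depending on its complement.

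Along a subsequence, $J_n$ converges pointwise to a set $J$. By a monotone class argument, (3) holds for all $A\in\sigma(U_J)$ and $B\in\sigma(U_{J^c})$. Therefore

$$P(E_{00})\,1_{E_{\alpha\beta}}=P(E_{\alpha0}\mid U_J)\,P(E_{0\beta}\mid U_{J^c})\quad\text{almost surely.}$$

So, outside a null set, $E_{\alpha\beta}$ is a rectangle $A_\alpha\cap A'_\beta$, with $A_\alpha\in\sigma(U_J)$ and $A'_\beta\in\sigma(U_{J^c})$.

Do this for every equation, and merge noises that lie on the same side of every $J$. At most $N$ noises remain. Draw $n$ independent values of each, and restrict the mechanism to the resulting grid. Almost surely the grid avoids the null sets, so the rectangles show that this finite mechanism satisfies $\mathcal E$ identically. The proportion of the grid in an event $E$ has mean $P(E)$ and variance at most $N/n$. Thus the outputs under equal weights converge in probability to $p$, and (i) applies. No selection has been introduced if there was none. □

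### 7.2. PRIME FACTORS

Let $E\subseteq\Omega$ be non-empty. The irreducible factors of $W(E)$ involve disjoint sets of noises, and can be scaled to have all non-zero coefficients equal to one. Each is then $W(\pi)$ for a set $\pi$ of configurations of a set $I(\pi)$ of noises, and $E$ is the Cartesian product of these sets $\pi$. We call them the *primes* of $E$.

Each noise $i$ belongs to exactly one prime of $E$, written $\lambda_i(E)$. A common prime of several sets is a prime of their union. A prime $\pi$ of $E$ is also a prime of the projection of $E$ onto any set of noises containing $I(\pi)$.

Given non-empty sets $E_x$, put $e_\pi(x)=1$ if $\pi$ is a prime of $E_x$, and $e_\pi(x)=0$ otherwise. Thus

$$W(E_x)=\prod_\pi W(\pi)^{e_\pi(x)}. \tag{4}$$

**Lemma 2.** *If $x\mapsto\log W(E_x)$ lies in $L(H)$ for all positive $\theta$, then every $e_\pi$ lies in $L(H)$.*

**Proof:** Each mixed difference defining $L(H)$ gives a polynomial identity $W(E_x)W(E_{x'})=W(E_{x''})W(E_{x'''})$. Compare the exponents of $W(\pi)$ on the two sides. □

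### 7.3. PROOF OF THEOREM 1

Let $\alpha,\beta\in\{0,1\}$, and let $y=(y_1,y_2,y_3)$ range over a product of three finite sets. Consider zero–one valued functions

$$e(\alpha,\beta,y)=\kappa\,\alpha\beta+\alpha\,u(y_1)+\beta\,v(y_2)+w(y). \tag{5}$$

For each $y$ this is a $2\times2$ table, with rows $\alpha$ and columns $\beta$.

If $|\kappa|=1$, each table has one *odd position* $(\alpha^*,\beta^*)$, whose entry differs from the other three. The column other than $\beta^*$ is the one on which $\kappa\beta+u(y_1)=0$. Hence $\beta^*$ depends only on $y_1$, and similarly $\alpha^*$ depends only on $y_2$. The table contains a single one if $\kappa=(-1)^{\alpha^*+\beta^*}$, and three ones otherwise.

Call $e$ *twisted* if $|\kappa|=1$ and neither $\alpha^*$ nor $\beta^*$ is constant.

**Lemma 3.** *Let the sets $E(\alpha,\beta,y)\subseteq\Omega$ be non-empty and disjoint, and put $E(\alpha,\beta)=\bigcup_yE(\alpha,\beta,y)$. Suppose that every $e_\pi$ has the form (5), with coefficient $\kappa_\pi$, and that*

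$$W(E(0,0))\,W(E(1,1))=W(E(0,1))\,W(E(1,0)). \tag{6}$$

*Then either every $\kappa_\pi$ is zero, or there is a twisted $e$ such that*

$$m_e(\alpha,\beta)=\sum_y e(\alpha,\beta,y)\,\frac{W(E(\alpha,\beta,y))}{W(E(\alpha,\beta))}$$

*depends on at most one of $\alpha,\beta$, for all positive $\theta$.*

**Proof:** Write $\lambda_i(\alpha,\beta,y)$ and $\lambda_i(\alpha,\beta)$ for the primes of these sets that contain $i$. By (6) and unique factorization,

$$\lambda_i(\alpha,\beta)\text{ depends on at most one of }\alpha,\beta. \tag{7}$$

Also, for every $y$, there is an equality of formal sums of primes

$$\lambda_i(0,0,y)+\lambda_i(1,1,y)-\lambda_i(0,1,y)-\lambda_i(1,0,y)=\sum_{\pi:\,i\in I(\pi)}\kappa_\pi\,\pi . \tag{8}$$

Call $i$ *active* if this sum is non-zero. We may assume that some noise is active.

*Step 1. For an active noise, (8) equals $\pi-\pi'$ for two distinct primes.*

Otherwise nothing cancels on the left, for any $y$. A prime with $|\kappa|=2$ then fills a fixed diagonal. A prime with $|\kappa|=1$ occupies one position on a fixed diagonal. So $\alpha^*(y_2)+\beta^*(y_1)$ has constant parity, and that position is fixed too. Hence $\lambda_i(\alpha,\beta,y)$ does not depend on $y$, and equals $\lambda_i(\alpha,\beta)$. By (7) the sum (8) vanishes, a contradiction.

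*Step 2. If $e_\pi$ or $e_{\pi'}$ is twisted, the conclusion holds.*

Say $e_\pi$ is twisted; the other case is the same. Whenever $\pi$ occupies three positions, $\pi'$ occupies the fourth. For each $y_1$ this happens for some $y_2$, and for each $y_2$ it happens for some $y_1$. Now $e_\pi+e_{\pi'}$ has the form (5) with $\kappa=0$, so its terms $u$ and $v$ vanish everywhere. It is therefore constant on each table, and hence identically one.

Splitting the sum over $y$ accordingly gives

$$W(E(\alpha,\beta))=W(\pi)R_{\alpha\beta}+W(\pi')R'_{\alpha\beta},$$

where $R$ and $R'$ do not involve the weights of noise $i$. The distinct irreducibles $W(\pi)$ and $W(\pi')$ are linearly independent over the field of rational functions in the other weights.

By (7) we may suppose that $\lambda_i(\alpha,0)=\lambda_i(\alpha,1)$ for both $\alpha$. Then $W(E(\alpha,0))=t_\alpha W(E(\alpha,1))$ with $t_\alpha$ in that field, so $R_{\alpha0}=t_\alpha R_{\alpha1}$. Hence $m_{e_\pi}=W(\pi)R_{\alpha\beta}/W(E(\alpha,\beta))$ does not depend on $\beta$.

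From now on suppose that no $e_\pi$ is twisted. We derive a contradiction.

*Step 3. Each active noise has a distinguished row or column, in which its primes $\pi$ and $\pi'$ occupy one fixed position each, for all $y$. In the other row or column, respectively, its two primes agree for each $y$.*

It suffices to show that the odd positions of $\pi$ and $\pi'$ always lie in one fixed row or column. Each of the two primes then occupies exactly one position there, determined by the sign of its $\kappa$, and the two other terms of (8) must cancel.

Suppose both odd positions are constant. They coincide if either prime occupies three positions, and otherwise they lie on different diagonals. In both cases they share a row or a column.

Otherwise we may suppose, by symmetry, that $\beta^*$ varies for $\pi$. Then $\alpha^*$ is constant for $\pi$. For each $y_2$, choose $y_1$ so that $\pi$ occupies three positions. The odd position of $\pi'$ is then the same. So $\pi'$ has the same constant $\alpha^*$.

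*Step 4. The contradiction.*

By symmetry, let $i$ be an active noise with distinguished row $1$. Write $\lambda_i(1,\beta,y)=\pi_\beta$, where $\pi_0\ne\pi_1$. Then $\lambda_i(1,\beta)=\pi_\beta$, and (7) gives

$$\pi_\beta\text{ is a prime of }E(0,\beta),\qquad\beta=0,1. \tag{9}$$

Every $j\in I(\pi_0)$ is active, because $\kappa_{\pi_0}=-1$. In the distinguished row or column of $j$, the prime $\pi_0$ occupies $(0,1)$ or $(1,0)$ for all $y$.

It cannot occupy $(0,1)$, since $\pi_0$ and $\pi_1$ would then be different primes of $E(0,1)$ containing $i$. Nor can column $0$ be distinguished for $j$. In that case a prime other than $\pi_0$, containing $j$, would occupy $(0,0)$ for all $y$ and so be a prime of $E(0,0)$, contrary to (9). Hence row $1$ is distinguished for $j$. The same argument, with the columns exchanged, applies to $j\in I(\pi_1)$.

Put $J=I(\pi_0)\cup I(\pi_1)$. By Step 3, $\lambda_j(0,0,y)=\lambda_j(0,1,y)$ for all $j\in J$ and all $y$. So $E(0,0,y)$ and $E(0,1,y)$ have the same projection onto $J$. Taking unions over $y$, so do $E(0,0)$ and $E(0,1)$. By (9), this common projection has both $\pi_0$ and $\pi_1$ as primes. Both contain $i$, so $\pi_0=\pi_1$, a contradiction. □

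**Proof of Theorem 1(ii):** Let $\tau$ be the first component having both $a$ and $b$ as parents, and let $T$ be as in (M). The vertices $a,b$ are non-adjacent in the moral graph of $T\setminus\tau$, so they are independent given $T\setminus(\tau\cup\{a,b\})$. Fix these remaining variables at $0$; all probabilities below are conditional on this.

Let $\alpha,\beta\in\{0,1\}$ be levels of $X_a,X_b$. Let $y_1$, $y_2$ and $y_3$ be configurations of the children of $a$ in $\tau$, the children of $b$ in $\tau$, and the rest of $\tau$. These three sets of vertices are disjoint.

If $p$ has a stable mechanism, then $p\in\mathcal F(\mathcal E_G)$ by Lemma 1. All cells of the corresponding finite mechanism are non-empty, so all its outputs lie in $\mathcal P(G)$. The independence just noted gives (6), and (M) and Lemma 2 give (5). By Lemma 3 and (4), one of the following holds:

(a) the odds ratio of $\alpha$ and $\beta$ given $y$ equals one;

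(b) for one of the finitely many twisted $e$, the function $m_e(\alpha,\beta)=\sum_ye(\alpha,\beta,y)\,p(y\mid\alpha,\beta)$ depends on at most one argument.

These conditions form a finite union of systems of rational equations in the potentials. It remains to check that none holds identically.

For (b), let $X_\tau$ be independent of its parents and concentrated near a single $y$. Then $m_e$ is close to the table $e(\cdot,\cdot,y)$, which depends on both arguments.

For (a), a shortest path in $\tau$ from a child of $a$ to a child of $b$ gives a complex. Put binary variables on it, with positive $2\times2$ edge potentials $\Psi_0,\dots,\Psi_m$. The normalizing constants form the matrix $Z=\Psi_0\cdots\Psi_m$, and the odds ratio in (a) is

$$Z_{01}Z_{10}/(Z_{00}Z_{11}). \tag{10}$$

This differs from one exactly when every $\Psi_k$ is non-singular. By (E), condition (a) fails somewhere in $\mathcal P(G)$. □

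**Proof of Theorem 1(iii):** We show that (b) is impossible here. Now $y_1$ and $y_2$ are the binary values of $c_1$ and $c_m$. Replacing $e$ by $1-e$ and relabelling if necessary, assume that $\kappa=1$, $\beta^*=y_1$ and $\alpha^*=y_2$. Then $e(0,0,y)=0$ only when $(y_1,y_2)=(1,1)$, and $e(0,1,y)=1$ only when $(y_1,y_2)=(0,1)$. Hence

$$m_e(0,0)-m_e(0,1)=1-p(y_1{=}1,y_2{=}1\mid0,0)-p(y_1{=}0,y_2{=}1\mid0,1).$$

Since $c_1$ is independent of $b$ given $\{a,c_m\}$, the two probabilities are strictly smaller than $p(y_1{=}1\mid y_2{=}1,\alpha{=}0)$ and $p(y_1{=}0\mid y_2{=}1,\alpha{=}0)$. These sum to one, so $m_e(0,0)>m_e(0,1)$. By symmetry $m_e(0,0)>m_e(1,0)$.

Thus any finite mechanism whose outputs all lie in $\mathcal P(G)$ satisfies (a). By (10), some edge potential has rank one, and that edge can be deleted.

Conversely, deleting an edge leaves a forest $G'$ without complexes, which is Markov equivalent to a DAG. The mechanism of that DAG has all its outputs in $\mathcal P(G')\subseteq\mathcal P(G)$. □

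**Proof of Theorem 1(i):** Take a binary distribution on the long complex with non-singular edge potentials, and extend it to $q$ as in (E). Suppose that $q\in\mathcal F(\mathcal E_G)$. All outputs of the corresponding finite mechanism have the same support as $q$, so the variables outside the complex are constant.

The equations $\mathcal E_G$ then say that, in every output, $a$ and $b$ are independent, and every other non-adjacent pair in the complex is independent given the rest of the complex. So all outputs lie in the model of the complex. This contradicts the proof of (iii).

Since $\mathcal F(\mathcal E_G)$ is closed, it misses a neighbourhood of $q$. That neighbourhood meets $\mathcal P(G)$ by (E), and Lemma 1(ii) completes the proof. □

### 7.4. PROOF OF THEOREM 2(ii)

On the four-cycle $C_4$, let $x_1,\dots,x_4\in\mathbb Z_3$. Define *increments* in $\{0,1,2\}$ by

$$\delta_1\equiv x_2-x_1,\quad\delta_2\equiv x_3-x_2,\quad\delta_3\equiv x_4-x_3,\quad\delta_4\equiv x_1-x_4-1 \pmod 3.$$

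Their sum is $2$, $5$ or $8$. Let $\mathcal Z$ be the set of configurations with sum $2$, and let $x^*$ be a configuration with increments $(2,2,1,0)$.

**Lemma 4.** *If a zero–one valued $e\in L(C_4)$ vanishes on $\mathcal Z$, then $e(x^*)=0$.*

**Proof:** An *arc* is a configuration of three consecutive vertices. It is *low* if its two increments sum to at most $2$. Any arc can be completed to a configuration by a low opposite arc, and two opposite low arcs form a member of $\mathcal Z$.

With the common ends of two opposite arcs fixed, $e$ is additive in their middle vertices. So the value $\epsilon(A)$ of $e$ on an arc $A$, completed by a low arc, does not depend on the completion. Moreover, $e=\epsilon(A)+\epsilon(A')$ on the configuration formed by any two opposite arcs $A,A'$.

If three consecutive increments are $2,2,1$ in some order, the fourth is $0$. The two arcs formed by the first two and by the last two of these increments then both have low opposite arcs, so they have the same $\epsilon$. Thus $\epsilon$ is constant on the successive arcs of a walk round the cycle with increments $2,2,1,2,2,1,\dots$.

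Start this walk at vertex $1$. An arc with increments $(2,2)$ begins after every six steps, alternately at vertices $1$ and $3$. Twelve steps change the value at a vertex by $20+3\equiv2$. Hence all six such arcs have the same $\epsilon\in\{0,1\}$.

A configuration with increments $(2,2,2,2)$ has $e=2\epsilon$, which forces $\epsilon=0$. Finally, $e(x^*)=\epsilon$. □

**Proof of Theorem 2(ii):** A chain graph is Markov equivalent to a DAG exactly when every $\hat G_\tau$ is chordal [1]. So some $\hat G_\tau$ has a chordless cycle $v_1,\dots,v_n$ with $n\ge4$. It contains at most two parents of $\tau$. If it contains two that are non-adjacent in $G$, its vertices form a long complex, and Theorem 1(i) applies. Otherwise the subgraph of $G$ induced by the cycle has no complex, and its model is that of the undirected cycle.

Take $T$ and $H$ as in (M). Identify a configuration of $C_4$ with the configuration of $T$ in which $v_1,v_2,v_3$ take the values $x_1,x_2,x_3$, all of $v_4,\dots,v_n$ take the value $x_4$, and the other variables are $0$. Functions in $L(H)$ then restrict to functions in $L(C_4)$.

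Suppose that $p$ has a stable mechanism without selection. Apply Lemmas 1 and 2 to the margin on $T$, and normalize the weights of each noise to sum to one. Then (4) expresses $p(x_T)$ as a product of factors $W(\pi)\le1$. By Lemma 4, each factor occurring for $x^*$ also occurs for some $z\in\mathcal Z$. Therefore this margin satisfies

$$p(x^*)\ \ge\ \prod_{z\in\mathcal Z}p(z). \tag{11}$$

Now put potentials $\exp(-t\delta_k)$ on the four corresponding edges of the cycle. On each remaining edge, give unequal values weight $\exp(-t)$. As $t\to\infty$ the distribution tends to the uniform distribution on $\mathcal Z$, which violates (11). By (E), inequality (11) fails on a non-empty open subset of $\mathcal P(G)$. □

### 7.5. PROOF OF THEOREM 3(ii)

Let $H$ be an undirected graph with a distinguished clique $P$. A *lasso* consists of:

- a path $r_0,\dots,r_m$, with $m\ge0$ and $r_0\in P$;
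- two non-adjacent neighbours $u,v$ of $r_m$;
- a path $u,d_1,\dots,d_l,v$, with $l\ge1$, such that no $d_k$ lies in $P$, and no $d_k$ is equal or adjacent to any $r_j$.

Write $N(B)$ for the set of vertices outside $B$ with a neighbour in $B$.

**Lemma 5.** *If $G$ is not resolvable, then some $\hat G_\tau$, with $P=\mathrm{pa}(\tau)$, contains a lasso.*

**Proof:** Let $H$ have no lasso, and have a vertex outside $P$.

*Claim: there is a non-empty connected set $B$, disjoint from $P$, such that $N(B)$ is a clique and each of its vertices is adjacent to all of $B$.*

Add a vertex $o$ whose neighbours are the vertices of $P$. Consider connected sets $R\ni o$ such that $N(R)$ is a clique and $R\cup N(R)$ omits some vertex. The set $\{o\}$ qualifies; take a maximal one. Let $B$ be a connected component of the omitted vertices. Then $B\cap P=\emptyset$, and $N(B)\subseteq N(R)$ is a clique.

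Suppose that some $s\in N(B)$ is not adjacent to all of $B$. Let $D$ be a connected component of $B\setminus N(s)$, so that $N(D)\subseteq N(s)$. If $N(D)$ were a clique, then after deleting $N(D)$ the connected component containing $R\cup\{s\}$ would contradict the maximality of $R$.

So $N(D)$ contains non-adjacent vertices $u,v$. Join them through $D$. Take a path from $o$ through $R$ to $s$, and delete $o$ from it. The result is a lasso, which proves the claim.

Now suppose that no $\hat G_\tau$ has a lasso. In each, remove such sets $B$ successively until only $P$ remains. At each step, summing a product of clique potentials over $x_B$ leaves a potential on the clique $N(B)$. The conditional law of $X_B$ is, for each $x_{N(B)}$, an arbitrary member of the undirected model on $B$. Conversely, multiplying by such a conditional law preserves factorization over the cliques.

Thus orienting the edges from $N(B)$ into $B$ at each step leaves the model (1) unchanged, for all finite state spaces. By completeness of the LWF property for strictly positive discrete distributions [21], the resulting chain graph is Markov equivalent to $G$. It has no flags, so $G$ is resolvable. □

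We next construct fourteen *inputs* $k=(b,c)$, with $b\in\{0,1,2,3\}$ and $c\in\{1,\dots,7\}$, and a *response* $y_k\in\{0,1,2\}$ for each. Define vectors indexed by $y=0,1,2$:

$$s_0=(0,0,0),\quad s_1=(0,3,4),\quad s_2=(0,1,3),\quad s_3=(0,4,7).$$

Each column of the following table gives two inputs: $(b,c)$ with response $y$, and $(b',c)$ with response $y'$.

| $c$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $b,\ b'$ | 2, 0 | 3, 1 | 1, 0 | 2, 1 | 3, 2 | 1, 2 | 3, 0 |
| $y,\ y'$ | 0, 1 | 0, 1 | 1, 2 | 1, 2 | 1, 2 | 0, 2 | 0, 0 |

**Lemma 6.** **(i)** *There are vectors $t_c$ such that $y_k$ is the unique minimizer of $s_b(y)+t_c(y)$, for every input $k=(b,c)$.*

**(ii)** *If $e(k,y)=\rho_k+\sigma_b(y)+\gamma_c(y)$ is zero–one valued and $e(k,y_k)=0$ for all $k$, then $e((2,4),2)=0$.*

**Proof:** (i) For $c\le6$ the table satisfies $s_b(y')-s_b(y)>s_{b'}(y')-s_{b'}(y)$. Choose $t_c(y)-t_c(y')$ strictly between these two numbers, and make $t_c$ large at the third level. For $c=7$ take $t_7=(0,1,1)$.

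(ii) For $c\le6$,

$$[\sigma_b(y')-\sigma_b(y)]-[\sigma_{b'}(y')-\sigma_{b'}(y)]=e((b,c),y')+e((b',c),y)\ge0. \tag{12}$$

Put $\xi_b=\sigma_b(1)-\sigma_b(0)$ and $\eta_b=\sigma_b(2)-\sigma_b(1)$. The six inequalities are

$$\xi_2\ge\xi_0,\qquad\xi_3\ge\xi_1,\qquad\eta_3\ge\eta_2\ge\eta_1\ge\eta_0,\qquad\xi_1-\xi_2\ge\eta_2-\eta_1.$$

Column 7 now gives

$$1\ge e((3,7),2)-e((0,7),2)=(\xi_3-\xi_0)+(\eta_3-\eta_0)\ge2(\eta_2-\eta_1).$$

By (12) with $c=4$, $\eta_2-\eta_1=e((2,4),2)+e((1,4),1)$. This is a non-negative integer, so it is zero. □

**Proof of Theorem 3(ii):** Take a lasso in $\hat G_\tau$, with $P=\mathrm{pa}(\tau)$. For an input $k=(b,c)$ and $y\in\{0,1,2\}$, define a configuration $x(k,y)$ of $P\cup\tau$ as follows. Every $r_j$ takes a level encoding $k$, the vertex $u$ takes $b$, the vertex $v$ takes $c$, every $d_j$ takes $y$, and all other vertices take $0$. Its restriction $x(k)_P$ to the parents does not depend on $y$.

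We claim that every output of a stable recursive mechanism satisfies

$$\sum_k p\big(x(k,y_k)_\tau\mid x(k)_P\big)\le13. \tag{13}$$

The conditional law of $X_\tau$ given $x_P$ is the law of $f_\tau(x_P,U^\tau)$ given $S_\tau$. Apply Lemma 1 to the finite array $(f_\tau(x_P,U^\tau))_{x_P}$, with the quadratic equations saying that the logarithm of this conditional law lies in $L(\hat G_\tau)$. We obtain a finite mechanism with selection set $S$, and non-empty sets $E_x$ that partition $S$ for each fixed $x_P$. They satisfy $p(x_\tau\mid x_P)=W(E_x)/W(S)$ at some weights. By Lemma 2, every $e_\pi$ lies in $L(\hat G_\tau)$.

If (13) fails, the union bound gives a point $\omega$ common to the fourteen sets $E_{x(k,y_k)}$. The response to the input $(2,4)$ is $1$, so $\omega\notin E_{x((2,4),2)}$. Some prime $\pi$ of this last set therefore does not contain the restriction of $\omega$ to $I(\pi)$. It cannot be a prime of any set containing $\omega$. Thus

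$$e_\pi\big(x((2,4),2)\big)=1,\qquad e_\pi\big(x(k,y_k)\big)=0\ \text{ for all }k.$$

A clique containing some $d_j$ contains none of $r_0,\dots,r_m$, and at most one of $u,v$. Hence $e_\pi(x(k,y))$ has the form in Lemma 6(ii), a contradiction. This proves (13).

It remains to violate (13). Choose potentials

$$\exp(-M s_{x_u}(x_{d_1}))\quad\text{and}\quad\exp(-M t_{x_v}(x_{d_l})),$$

extending $s$ and $t$ arbitrarily to unused levels. Multiply by $\exp(-M^2)$ for each violation of the following conditions:

- consecutive vertices $r_j$ agree;
- $x_u$ is the first coordinate of the input encoded by $x_{r_m}$;
- $x_v$ is the second coordinate of that input;
- consecutive vertices $d_j$ agree, and $x_{d_1}\in\{0,1,2\}$;
- each vertex outside the lasso is at level $0$.

Each factor involves one vertex or one edge of $\hat G_\tau$. Given $x(k)_P$, the only configurations without violations are the three configurations $x(k,y)$. By Lemma 6(i), every term of (13) tends to one as $M\to\infty$. So (13) fails on a non-empty open subset of $\mathcal P(G)$. □
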